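# Asymptotically Tight Bounds on Algebraic Connectivity after Edge Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral bounds on big-$M$ values for interdiction require an eigenvalue bound that holds for every component an attack can leave behind. Existing bounds compare that component with a path through all vertices. We determine what follows instead from the attack budget and the algebraic connectivity $\alpha$ of the intact graph. If $k\ge1$ edges are deleted from a connected unweighted graph with $\alpha\le1$, then every remaining component with at least two vertices has algebraic connectivity at least
$$\frac{2}{\pi}\Big(1-\cos\frac{\pi}{2k+1}\Big)\frac{\alpha^{3/2}}{1+40\alpha^{1/4}}.$$
For every $k$, the exponent and the leading constant are best possible as $\alpha\to0$. Under the same assumptions, the $j$th nonzero Laplacian eigenvalue of the component is $\Omega(\alpha^{3/2}j^2/k^2)$ for $j\le k$, which is tight up to an absolute constant. We also bound grounded eigenvalues and effective resistances. Finally, we use the resistance bound to reduce a big-$M$ value for branch interdiction in the decoupled linear power flow model.

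**Keywords:** interdiction, algebraic connectivity, grounded Laplacian, effective resistance, big-$M$

## 1 Introduction

In network interdiction, an attacker deletes a limited number of edges and an operator then works with the surviving components. Mastin, Hofgard, and Watson [1] bound the dual variables of several power flow interdiction models using Laplacian eigenvalues of these components. Since the attack is unknown, they substitute the worst connected graph on $n$ vertices, the path. They also prove that finding the connected subgraph of least algebraic connectivity is NP-hard, and they remark that improvement seems difficult without knowing the surviving topology.

Two quantities are known before the attack: the budget $k$ and the algebraic connectivity $\alpha$ of the intact graph. We ask how small the algebraic connectivity of a surviving component can be, given only these two numbers. We have not found this question in the literature.

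For unweighted graphs and $k\ge1$, we show that the answer as $\alpha\to0$ is
$$(1+o(1))\,\frac{\gamma_k}{\pi}\,\alpha^{3/2},\qquad \gamma_k:=2\Big(1-\cos\frac{\pi}{2k+1}\Big).$$
The lower bound holds with an explicit error term for all $\alpha\le1$. It does not involve the number of vertices or the degrees, and the attack may disconnect the graph. The constant $\gamma_k$ is the grounded path eigenvalue of [1, Theorem 1], with $k+1$ in place of $n$.

The extremal graphs show where the formula comes from. A graph with algebraic connectivity $\alpha$ can contain a cluster of about $1/\alpha$ vertices held in place by one edge. It can also contain a bare path of length about $\pi/\sqrt\alpha$. The worst attack releases $k$ such clusters and leaves them strung together by $k$ such paths.

Section 2 reviews related work. Section 3 bounds effective resistances in surviving components. Section 4 proves the eigenvalue bounds, and Section 5 gives matching examples. Section 6 treats big-$M$ values and random walks, and Section 7 concludes.

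## 2 Literature Review

Many lower bounds on Laplacian eigenvalues are stated in terms of the number of vertices. Fiedler [2] shows that the path minimizes algebraic connectivity, and Friedman [3] treats higher eigenvalues. Grounded Laplacians are studied in [1, 4]. Recent work of Abdi and Ghorbani [5] and Zhu [6] addresses the extremal problem for regular graphs. The effect of a single edge on the algebraic connectivity is analyzed by perturbation methods in [7, 8].

Two bounds for our question can be assembled from classical results. Let $\Delta$ be the maximum degree.

- Every cut of a surviving component retains at least one edge and has lost at most $k$, so the isoperimetric number falls by a factor of at most $k+1$. Mohar's inequalities [9] then give the lower bound $\alpha^2/(8\Delta(k+1)^2)$.
- If the graph stays connected, its diameter grows by a factor $O(k)$ [10, 11]. The original diameter is $O(\sqrt{\Delta/\alpha}\,\log n)$ by Alon and Milman [12]. Rerouting the deleted edges along shortest paths gives the lower bound $\Omega\big(\alpha^{3/2}/(k^2\sqrt\Delta\log n)\big)$.

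These are the best earlier consequences that we know. Our result removes the factor $\sqrt\Delta\log n$, allows disconnection, and identifies the leading constant.

The work closest to Section 3 is that of Oliveira and Peres [13]. They bound effective resistances in a connected simple graph by $O(\sqrt{t_{\rm rel}}/d_{\min})$, where $t_{\rm rel}$ is the relaxation time of that same graph and $d_{\min}$ is its minimum degree. For $k=0$, the order of our resistance bound follows from theirs. For $k\ge1$, we bound resistances in the damaged graph by the spectrum of the intact one. We do not track the factor $d_{\min}$.

Several of our tools have precedents. Reduction to one dimension along level sets is standard; see Friedlander [14] for metric graphs. Miller, Walkington, and Wang [15] and Schild [16] estimate the spectral gap, up to a constant, from the sizes of two vertex sets and the resistance between them. The choice of test vector in Theorem 3 comes from the spectral embedding method of Lyons and Oveis Gharan [17].

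## 3 Resistance Bounds

Let $G=(V,E)$ be a finite connected graph, with parallel edges allowed. In this section, edges may have arbitrary weights $w_e\ge1$. For $g:V\to\mathbb R$ and $U\subseteq V$, define
$$\mathcal E_G(g)=\sum_{xy\in E}w_{xy}(g_x-g_y)^2,\qquad \operatorname{Var}_U(g)=\min_{c\in\mathbb R}\sum_{v\in U}(g_v-c)^2 .$$
The algebraic connectivity $\alpha(G)$ is the largest constant for which $\alpha(G)\operatorname{Var}_V(g)\le\mathcal E_G(g)$ for all $g$.

Throughout Sections 3 and 4, we fix a number $0<\alpha\le\alpha(G)$, a set $A$ of at most $k$ edges, and a component $K$ of $G-A$ with $N\ge2$ vertices. Table 1 collects the remaining notation.

**Table 1** Notation

| Symbol | Description |
|---|---|
| $\nu_j(K)$ | $j$th smallest nonzero Laplacian eigenvalue, so $\nu_1(K)=\alpha(K)$ |
| $\nu_{\min}(L_S(K))$ | least eigenvalue of the Laplacian with the rows and columns in $S$ removed |
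| $\operatorname{osc}(f)$ | $\max f-\min f$ |
| $\mathcal R_K(x,y)$ | effective resistance, the maximum of $(f_x-f_y)^2/\mathcal E_K(f)$ over nonconstant $f$ |
| $\ell$ | $\pi(1+\alpha^{-1/2})$ |

We use three elementary facts. First, $\operatorname{Var}_U$ is nondecreasing in $U$. Second, $\alpha(G)\ge\nu_{\min}(L_v(G))$ for each vertex $v$, by taking $c=g_v$. Third, if $g$ vanishes on at least $Z$ vertices outside $U$, then Cauchy–Schwarz gives
$$\operatorname{Var}_V(g)\ge\frac{Z}{Z+|U|}\sum_{v\in U}g_v^2. \tag{1}$$

The first lemma records all that we need to know about $G$.

**Lemma 1** There are $k$ pairs $(x_a,x_a')$ of vertices of $K$, called *chords*, such that every function $g$ on $K$ satisfies
$$\alpha\operatorname{Var}_K(g)\le\mathcal E_K(g)+\sum_{a=1}^k w_a\big(g(x_a)-g(x_a')\big)^2. \tag{2}$$
The $w_a$ are the weights of the edges in $A$, padded with zeros.

*Proof* Fix $o\in K$ and extend $g$ to $V$ by the value $g(o)$. Only edges of $K$ and of $A$ contribute to $\mathcal E_G(g)$. Form the chords from the edges of $A$ by replacing each endpoint outside $K$ with $o$, and pad with pairs $(o,o)$. Then (2) follows from $\operatorname{Var}_K\le\operatorname{Var}_V$. ∎

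We next lay out $K$ on a line. Given a nonconstant function $f$ on $K$, number the vertices so that $f_1\le\dots\le f_N$. For $1\le i<N$, let
$$J_i=\sum_{xy\in E(K):\,x\le i<y}w_{xy}(f_y-f_x).$$
Set $r_i=(f_{i+1}-f_i)/J_i$ if $f_{i+1}>f_i$, and $r_i=0$ otherwise. Since $K$ is connected and the weights are at least one, $J_i\ge f_{i+1}-f_i$. Hence $0\le r_i\le1$. The *layout* of $f$ places vertex $v$ at $z_v=r_1+\dots+r_{v-1}$.

**Lemma 2** We have $\operatorname{osc}(f)=\sum_i r_iJ_i$ and $\mathcal E_K(f)=\sum_i r_iJ_i^2$. Moreover, every Lipschitz function $\psi$ on $[0,z_N]$ satisfies
$$\mathcal E_K(\psi\circ z)\le\int_0^{z_N}\psi'^2 .$$

*Proof* The first identity follows from $f_{i+1}-f_i=r_iJ_i$. For the second, expand one factor of each $(f_y-f_x)^2$ as a telescoping sum to obtain $\mathcal E_K(f)=\sum_i(f_{i+1}-f_i)J_i$.

Let $g=\psi\circ z$. For an edge $xy$ with $x<y$, Cauchy–Schwarz gives
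$$(g_y-g_x)^2\le(f_y-f_x)\sum_{x\le i<y,\ r_i>0}\frac{(g_{i+1}-g_i)^2}{r_iJ_i}.$$
Multiplying by $w_{xy}$ and summing gives $\mathcal E_K(g)\le\sum_{r_i>0}(g_{i+1}-g_i)^2/r_i\le\int\psi'^2$. ∎

For functions on an interval, $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma 3** Let $0=y_0\le\dots\le y_m=b$, with steps of length at most one. For $\xi\in C^1[0,b]$, let $\hat\xi$ equal $\xi(y_i)$ on $[y_i,y_{i+1})$. Then $\|\xi-\hat\xi\|\le\|\xi'\|$, and $\sum_{i<m}(\xi(y_i)-c)^2\ge\|\hat\xi-c\|^2$ for all $c$.

*Proof* On each step, $|\xi-\hat\xi|^2$ is at most the integral of $\xi'^2$ over that step. Both claims now follow because the steps have length at most one. ∎

**Lemma 4** Let $f$ be nonconstant. Let $q$ count the chord endpoints, with multiplicity, at which $\min f<f<\max f$, and put $m=\min\{k+1,q+2\}$. Then
$$z_N\le m\ell\qquad\text{and}\qquad\operatorname{osc}(f)^2\le m\ell\,\mathcal E_K(f).$$

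*Proof* Put $b=z_N$. We can force $\xi\circ z$ to agree at the two ends of every chord with $m-1$ homogeneous linear conditions on $\xi$. If $m=k+1$, impose the $k$ equalities directly. Otherwise, require $\xi$ to equal $\xi(0)$ at $b$ and at the positions of the $q$ counted endpoints. All other endpoints lie at $0$ or $b$.

Some nonzero $\xi$ in the span of $\cos(i\pi y/b)$, $1\le i\le m$, meets these conditions. It has mean zero and satisfies $\|\xi'\|\le(m\pi/b)\|\xi\|$. By Lemmas 1 and 2, $\operatorname{Var}_K(\xi\circ z)\le\|\xi'\|^2/\alpha$. By Lemma 3,
$$\operatorname{Var}_K(\xi\circ z)^{1/2}\ge\min_c\|\xi-c\|-\|\xi'\|=\|\xi\|-\|\xi'\|.$$
Thus $\|\xi\|\le(1+\alpha^{-1/2})\|\xi'\|\le(m\ell/b)\|\xi\|$, which gives $b\le m\ell$. Finally, $(\sum_i r_iJ_i)^2\le z_N\sum_i r_iJ_i^2$. ∎

The resistance bound is an immediate consequence.

**Theorem 1** If all edge weights are at least one, then for all $x,y\in K$,
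$$\mathcal R_K(x,y)\le(k+1)\,\pi\,(1+\alpha^{-1/2}).$$

**Corollary 1** Suppose all edge weights are at least one, and let $w(A)$ be the total weight of $A$. For every $v\in K$,
$$\nu_{\min}(L_v(K))\ge\frac1{(N-1)(k+1)\ell},\qquad \alpha(K)\ge\frac{\alpha}{1+w(A)(k+1)\ell}.$$

*Proof* If $f_v=0$, then $\sum_x f_x^2\le(N-1)\operatorname{osc}(f)^2$. The sum over chords in (2) is at most $w(A)\operatorname{osc}(g)^2$. Apply Lemma 4 in both cases. ∎

For a square lattice on $n$ vertices, the first bound is $\Omega(n^{-3/2}/(k+1))$. The path bound of [1] is $\Theta(n^{-2})$.

## 4 Spectral Bounds for Surviving Components

In this section, $G$ is unweighted, $k\ge1$, and $\alpha\le1$. Corollary 1 already gives $\alpha(K)=\Omega(\alpha^{3/2}/k^2)$. To obtain the exact constant, we need the spectrum of a grounded path.

**Proposition 1** ([1, Lemma 16 and its proof]) The path on $k+1$ vertices, grounded at an endpoint, has eigenvalues
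$$\gamma_{k,j}=2\Big(1-\cos\frac{(2j-1)\pi}{2k+1}\Big),\qquad 1\le j\le k .$$
In particular, $\gamma_k\sum_{q=1}^k x_q^2\le\sum_{q=1}^k(x_q-x_{q-1})^2$ whenever $x_0=0$.

Corollary 1 charges each deleted edge twice, once for lengthening the layout and once in the sum over chords. The next lemma shows that the two effects share one budget. Define
$$t=1/\alpha,\qquad D=t^{1/4},\qquad \ell_1=\pi(D^2+3D),\qquad m_0=(2k+1)D^3,\qquad m_1=2(2k+1)t .$$
Let $h(u,u')=uu'/(u+u')$, which is increasing in both arguments. Define the nonincreasing function
$$\Lambda(\omega)=\ell_1\sum_{q=0}^k\mathbf 1[\omega\le m_0+qt]+(2k+1)D\,\mathbf 1[\omega\le m_1]+\frac{2t}{\omega}.$$

**Lemma 5** In the layout of any nonconstant function, all $1\le i<j\le N$ satisfy
$$z_j-z_i\le\Lambda\big(h(i,N-j+1)\big).$$

*Proof* Write $\rho=z_j-z_i$ and $\omega=h(i,N-j+1)$, and assume $\rho>0$. Lemma 4 gives $\rho\le(k+1)\ell\le(k+1)\ell_1$. This settles the case $\omega\le m_0$.

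Let $y_v=\min\{\max\{z_v-z_i,0\},\rho\}$. By Lemmas 1 and 2, every Lipschitz $\psi$ on $[0,\rho]$ satisfies
$$\operatorname{Var}_K(\psi\circ y)\le t\int_0^\rho\psi'^2+t\sum_{a=1}^k\big(\psi(y_{x_a})-\psi(y_{x_a'})\big)^2. \tag{3}$$
If $\psi(0)=0$ and $\psi(\rho)=1$, the left side is at least $\min_c\,[ic^2+(N-j+1)(1-c)^2]=\omega$. Taking $\psi$ linear gives $\omega\le t/\rho+kt$. When $\omega>m_1$, this implies $\rho\le2t/\omega$. It remains to treat the case
$$m_0<\omega\le m_1,\qquad\rho>(2k+1)D .$$

The positions of the chord endpoints divide $[0,\rho]$ into at most $2k+1$ gaps. Call a gap *long* if its length exceeds $D$. At least one gap is long. Removing the interiors of the long gaps leaves closed intervals, possibly single points, which we call *clusters*. The first cluster contains $0$, the last contains $\rho$, and these two are distinct.

Form a multigraph whose vertices are the clusters and whose edges are the chords. Identify the first and last clusters, and call the result $H$. Let $F$ be a maximal forest of $H$, and let $p$ be its number of edges.

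We first bound $\omega$ in terms of $p$. Before the identification, no path of $F$ joins the first and last clusters, since it would be a cycle in $H$. Let $\psi=1$ on the last cluster and on all clusters joined to it by $F$ before the identification. Let $\psi=0$ on the other clusters, and interpolate linearly on the long gaps. In (3), the chords of $F$ contribute zero to the sum and the others contribute at most one each. Hence
$$\omega\le\frac{(2k+1)t}{D}+(k-p)t=m_0+(k-p)t .$$
At least $p+1$ indicators in the first term of $\Lambda(\omega)$ therefore equal one, so
$$\Lambda(\omega)\ge(p+1)\ell_1+(2k+1)D .$$
Let $b$ be the total length of the long gaps. Since $\rho\le b+(2k+1)D$, it suffices to prove $b\le(p+1)\ell_1$.

Let $\Phi(y)$ be the length of the part of $[0,y]$ covered by long gaps. Choose a nonzero $\xi$ in the span of $\sin(m\pi y/b)$, $1\le m\le p+1$, such that $\psi=\xi\circ\Phi$ agrees at the two ends of each chord of $F$. This $\psi$ is constant on each cluster and vanishes on the first and last. It is therefore a function on the vertices of $H$. By maximality of $F$, it agrees at the ends of every chord, so (3) gives
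$$\operatorname{Var}_K(\psi\circ y)\le t\|\xi'\|^2 .$$

For a lower bound, apply Lemma 3 to the points $\Phi(y_i),\dots,\Phi(y_j)$. This accounts for the vertices $i,\dots,j-1$. The function $\psi\circ y$ vanishes on the remaining $i+N-j$ vertices, and $i+N-j\ge(i+N-j+1)/2\ge2\omega$. Thus
$$\operatorname{Var}_K(\psi\circ y)\ge\min_c\big(\|\hat\xi-c\|^2+2\omega c^2\big)\ge\frac{\|\hat\xi\|^2}{1+b/(2\omega)} .$$
Since $b\le(k+1)\ell\le2\pi(k+1)D^2$ and $\omega>m_0$, we have $b/(2\omega)\le4/D$. Combining the two variance bounds gives
$$\|\xi\|\le\|\hat\xi\|+\|\xi'\|\le\big(D^2(1+2/D)+1\big)\|\xi'\|\le(D^2+3D)\,\frac{(p+1)\pi}{b}\,\|\xi\| .$$
Therefore $b\le(p+1)\ell_1$. ∎

We can now prove the main result.

**Theorem 2** Let $G$ be connected and unweighted, let $0<\alpha\le\min\{1,\alpha(G)\}$, and let $k\ge1$. After deletion of at most $k$ edges, every component $K$ with at least two vertices satisfies
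$$\alpha(K)\ge\frac{\gamma_k}{\pi}\cdot\frac{\alpha^{3/2}}{1+40\alpha^{1/4}} .$$

*Proof* Take the layout of an eigenvector $f$ of $K$ with eigenvalue $\nu=\alpha(K)$. Summing the eigenvalue equation over the first $i$ vertices gives $J_i=-\nu(f_1+\dots+f_i)$. Set $J_0=J_N=0$, and interpolate linearly to obtain a function $J$ on $[0,N]$. Its slopes $-\nu f_i$ are nonincreasing, so $J$ is concave and positive on $(0,N)$. Put
$$I:=\int_0^N J'^2=\nu^2\sum_v f_v^2 .$$
By Lemma 2, $\sum_i r_iJ_i^2=I/\nu$.

For $0<s<s^*:=\max J$, write $\{J>s\}=(u_-(s),\,N-u_+(s))$, and set $\omega(s)=h(u_-(s),u_+(s))$. The integers in this interval form a nonempty range $i,\dots,j-1$, with $i>u_-(s)$ and $N-j+1>u_+(s)$. Lemma 5 gives $\sum_{v:J_v>s}r_v=z_j-z_i\le\Lambda(\omega(s))$. Integrating against $2s\,ds$ yields
$$\frac I\nu\le\int_0^{s^*}2s\,\Lambda(\omega(s))\,ds. \tag{4}$$

The functions $u_\pm$ start at zero and are piecewise linear with positive slopes. A change of variables gives $I=\int_0^{s^*}(1/u_-'+1/u_+')\,ds$. With $\theta=u_+/(u_-+u_+)$, we have $\omega'=\theta^2u_-'+(1-\theta)^2u_+'$. By Cauchy–Schwarz,
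$$\frac1{\omega'}\le\frac1{u_-'}+\frac1{u_+'} .$$
Let $\sigma$ be the inverse function of $\omega$, extended to $[0,\infty)$ by the constant $s^*$. Then $\sigma$ is Lipschitz, $\sigma(0)=0$, and
$$\int_0^\infty\sigma'^2=\int_0^{s^*}\frac{ds}{\omega'}\le I .$$

We now estimate each term of (4). For any $m>0$,
$$\int_0^{s^*}2s\,\mathbf 1[\omega(s)\le m]\,ds=\sigma(m)^2\le mI .$$
Hardy's inequality, $\int_0^\infty(\sigma(m)/m)^2\,dm\le4\int_0^\infty\sigma'^2$, gives
$$\int_0^{s^*}\frac{2s}{\omega(s)}\,ds=\int_0^\infty\frac{2\sigma(m)\sigma'(m)}{m}\,dm\le4I .$$
For the leading term, put $x_q=\sigma(m_0+qt)-\sigma(m_0)$, $I_1=\int_0^{m_0}\sigma'^2$, and $I_2=\int_{m_0}^\infty\sigma'^2$. Then $\sigma(m_0)^2\le m_0I_1$, and Proposition 1 gives $\sum_q x_q^2\le tI_2/\gamma_k$. The triangle inequality and Cauchy–Schwarz yield
$$\sum_{q=0}^k\sigma(m_0+qt)^2\le\Big(\sqrt{(k+1)m_0I_1}+\sqrt{tI_2/\gamma_k}\Big)^2\le\Big((k+1)m_0+\frac t{\gamma_k}\Big)I .$$
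Substituting into (4) and dividing by $I$,
$$\frac1\nu\le\ell_1\Big(\frac t{\gamma_k}+(k+1)m_0\Big)+(2k+1)Dm_1+8t .$$

Let $\varepsilon=1/D=\alpha^{1/4}\le1$. We have $\gamma_k\le\min\{1,\pi^2/(2k+1)^2\}$ and $k+1\le\frac23(2k+1)$. The right side is therefore at most
$$\frac{\pi t^{3/2}}{\gamma_k}\Big((1+3\varepsilon)(1+7\varepsilon)+2\pi\varepsilon+\frac8\pi\varepsilon^2\Big)\le\frac{\pi t^{3/2}}{\gamma_k}(1+40\varepsilon).\qquad∎$$

The same bound holds for grounded Laplacians, with any grounding set.

**Corollary 2** Let $G$ be connected and unweighted, let $S$ be a nonempty proper subset of $V$, and let $0<\beta\le\min\{1,\nu_{\min}(L_S(G))\}$. Delete at most $k$ edges, where $k\ge1$. If a component $K$ meets both $S$ and its complement, then
$$\nu_{\min}(L_{S\cap K}(K))\ge\frac{\gamma_k}{\pi}\cdot\frac{\beta^{3/2}}{1+40\beta^{1/4}} .$$

*Proof* Contract $S$ to one vertex $v_0$, discard loops, and attach $Z$ leaves to $v_0$. The resulting graph $G_Z$ has grounded Laplacian $L_S(G)\oplus\mathrm{Id}_Z$ at $v_0$, so $\alpha(G_Z)\ge\beta$. Let $K_Z$ be the component of $v_0$ after the deletion.

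Take a function $g$ on $K$ that vanishes on $S\cap K$, and extend it by zero to $K_Z$. Its energy is unchanged, so (1) gives
$$\mathcal E_K(g)\ge\alpha(K_Z)\frac{Z}{Z+N}\sum_v g_v^2 .$$
Apply Theorem 2 to $G_Z$ and let $Z\to\infty$. ∎

We close the section with the rest of the spectrum. This bound also accounts for the size of the component.

**Theorem 3** Under the assumptions of Theorem 2, let $K$ have $N$ vertices and let $1\le j\le N-1$. If $j>k$, then $\nu_j(K)\ge\alpha$. If $j\le k$, then
$$\nu_j(K)\ge\frac{j^2\sqrt\alpha}{4000\,k\,\min\{k/\alpha,\;N\}} .$$

*Proof* Let $W$ be the span of the first $j$ nonconstant eigenvectors. Every $f\in W$ has mean zero and satisfies $\mathcal E_K(f)\le\nu_j(K)\sum_v f_v^2$. If $j>k$, some nonzero $f\in W$ agrees at the ends of every chord, and (2) gives the claim. This case is ordinary interlacing.

Suppose $j\le k$. Let $n_v$ count the chord endpoints at $v$, and put $\mu_v=n_v/(2k)+1/N$, so that $\sum_v\mu_v=2$. Choose a basis $e_1,\dots,e_j$ of $W$ that is orthonormal with respect to $\mu$. Since $\sum_v\mu_v\sum_i e_i(v)^2=j$, some vertex $x$ has
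$$\eta:=\Big(\sum_i e_i(x)^2\Big)^{1/2}\ge\sqrt{j/2}.$$
The function $f=\eta^{-1}\sum_i e_i(x)e_i$ satisfies $f_x=\eta$ and $\sum_v\mu_vf_v^2=1$. It also takes a negative value.

At most $8k/\eta^2\le16k/j$ chord endpoints have $f>\eta/2$. Truncate $f$ to $[\eta/2,\eta]$, which does not increase its energy. Lemma 4, applied to the truncation, gives
$$\frac j8\le\frac{\eta^2}{4}\le\Big(\frac{16k}{j}+2\Big)\ell\,\mathcal E_K(f)\le\frac{18k\ell}{j}\,\mathcal E_K(f).$$
Thus $\sum_v\mu_vf_v^2=1\le144k\ell\,\mathcal E_K(f)/j^2$. The term $1/N$ in $\mu$ gives
$$\sum_v f_v^2\le\frac{144k\ell N}{j^2}\,\mathcal E_K(f).$$
The sum over chords in (2) is at most $2\sum_v n_vf_v^2$, so the other term in $\mu$ gives
$$\alpha\sum_v f_v^2\le\Big(1+\frac{576k^2\ell}{j^2}\Big)\mathcal E_K(f).$$
The result follows from $\ell\le2\pi/\sqrt\alpha$, $j\le k$, and $1+1152\pi<4000$. ∎

**Remark 1** The constants $40$ and $4000$ are not optimized. Corollary 1 is asymptotically within a factor $\pi^2/4$ of Theorem 2, and it is numerically stronger unless $\alpha$ is very small. Deleting a vertex is covered by counting its incident edges in $k$. Some such accounting is necessary: a path joined to one apex vertex has algebraic connectivity at least one, and deleting the apex leaves an arbitrarily long path.

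## 5 Tight Examples

Fix integers $k,M,Z\ge1$ and $m\ge2$. Take a path through *hubs* $v_0,\dots,v_k$, with $m$ edges between consecutive hubs. Continue it for $m'=\lfloor(m-1)/2\rfloor$ edges beyond each of $v_0$ and $v_k$. Attach $Z$ leaves to $v_0$ and $M$ leaves to every other hub, and call the resulting tree $T$.

Let $A=\{v_0v_q:1\le q\le k\}$ and $G=T+A$. The graph $G$ is simple and outerplanar. Write $\delta=2(1-\cos(\pi/m))$.

**Lemma 6** For every $\eta>0$ and $1\le j\le k$,
$$\frac1{\nu_{\min}(L_{v_0}(G))}\le\max\Big\{1+(1+\eta)M+2(1+\eta^{-1})m,\ \frac{1+\eta}{\delta}\Big\}, \tag{5}$$
$$\alpha(G)\le\Big(1+\frac mZ\Big)\delta,\qquad \nu_j(T)\le\Big(1+\frac{kM}{Z}\Big)\frac{\gamma_{k,j}}{Mm}. \tag{6}$$

*Proof* Let $g(v_0)=0$ and $a_q=g(v_q)$. The edges of $A$ have total energy $\sum_q a_q^2$. A leaf $x$ attached to $v_q$ satisfies
$$g_x^2\le(1+\eta)a_q^2+(1+\eta^{-1})(g_x-a_q)^2 .$$

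The hubs divide the path into segments. Write $g=\bar g+\zeta$ on the path, where $\bar g$ agrees with $g$ at the hubs, is linear between them, and is constant on the two end segments. On each segment, the energy of $g$ is at least that of $\zeta$, which is at least $\delta\sum\zeta^2$. For inner segments, $\delta$ is the least eigenvalue of the path grounded at both ends. For end segments, use Proposition 1 and $2m'+1\le m$.

The non-hub vertices of a segment therefore contribute to $\sum g^2$ at most $(1+\eta)/\delta$ times the energy of the segment, plus $(1+\eta^{-1})m$ times the sum of $a_q^2$ over its hubs. Each hub lies on at most two segments. Summing over hubs, leaves, and segments proves (5).

For the first bound in (6), place a sine arch on one inner segment, extend it by zero, and apply (1). For the second, take any $a_1,\dots,a_k$ with $a_0=0$. Let $g=\bar g$ on the path, and let each leaf copy its hub. Then
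$$\mathcal E_T(g)=\frac1m\sum_{q=1}^k(a_q-a_{q-1})^2,\qquad \operatorname{Var}_V(g)\ge\frac{ZM}{Z+kM}\sum_{q=1}^k a_q^2 .$$
Let $(a_q)$ range over the span of the first $j$ eigenvectors in Proposition 1, and apply the min-max principle. ∎

**Theorem 4** Take $M=\lceil m^2/\pi^2\rceil$ and $Z=km^3$, and let $m\to\infty$. Then $\alpha:=\alpha(G)\to0$. Uniformly in $1\le j\le k$,
$$\nu_j(T)\le(1+o(1))\frac{\gamma_{k,j}}{\pi}\alpha^{3/2},\qquad \nu_{\min}(L_{v_0}(G))\sim\alpha,\qquad \max_{x,y}\mathcal R_T(x,y)\sim\frac{(k+1)\pi}{\sqrt\alpha}.$$
Consequently, the leading constants of Theorems 1 and 2 and Corollary 2 are best possible for every $k\ge1$. The bound $\Omega(\alpha^{3/2}j^2/k^2)$ of Theorem 3 is attained, up to an absolute constant, for all $j\le k$ simultaneously.

*Proof* Apply Lemma 6 with $\eta=m^{-1/2}$. Since $\nu_{\min}(L_{v_0}(G))\le\alpha(G)$, both quantities are asymptotic to $\pi^2/m^2$. Hence $1/(Mm)\sim\alpha^{3/2}/\pi$, and (6) gives the first claim. Resistance in a tree equals distance, and $T$ has diameter $(k+1)m+O(1)$. For Corollary 2, note that $\nu_{\min}(L_{v_0}(T))\le\nu_1(T)$. For Theorem 3, note that $\gamma_{k,j}\le\pi^2j^2/k^2$. ∎

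The dependence on $N$ in Theorem 3 is also tight when $N$ lies between the orders $k/\sqrt\alpha$ and $k/\alpha$. Take $m\le M\le m^2$, $Z=kM$, and $\eta=1$. Then $N=\Theta(kM)$, and Lemma 6 gives $\alpha(G)=\Theta(m^{-2})$ and $\nu_j(T)=O\big(j^2\sqrt{\alpha(G)}/(kN)\big)$.

## 6 Additional Applications

### 6.1 DLPF Model

We use the dual program (DLPF-DR) for the decoupled linear power flow model, with the assumptions and notation of [1, Section 6.1]. There, $c$ is the weight on reactive load shed, $R'$ is the total weighted demand, and $F_l$ is the capacity of branch $l$. The quantity $V'>0$ is the least distance from the shared voltage to a voltage limit.

Fix an attack. Let $\phi=\phi^{Q+}-\phi^{Q-}$ and $\kappa=\kappa^+-\kappa^-$ be the net multipliers of the reactive flow limits and voltage limits. We need three facts from [1].

1. Let $K$ be a surviving component with incidence matrix $N_K$ and diagonal matrix $\mathbf B''_K$ of branch parameters. Constraints (27g) and (27h) give $\mathbf 1^\top\kappa_K=0$ and
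$$N_K\mathbf B_K''N_K^\top\lambda_K^Q=-N_K\mathbf B_K''\phi_K-\kappa_K .$$
2. Every optimal solution satisfies $\sum_lF_l|\phi_l|\le R'$ and $\sum_b|\kappa_b|\le R'/V'$. This is shown in the proofs of Lemmas 19 and 20.
3. After the load shed and generation multipliers are optimized, $\lambda_b^Q$ enters the objective through a term that is nondecreasing on $(-\infty,0]$ and nonincreasing on $[c,\infty)$. Adding a constant to $\lambda_K^Q$ preserves the other constraints. This is shown in the proof of Lemma 21.

**Corollary 3** Suppose the intact network is connected and all $B_l''>0$. Let $\alpha''$ be its algebraic connectivity with weights $B''_l$, and let $X=\max_l1/B_l''$. For every attack on at most $k$ branches, (DLPF-DR) has an optimal solution with
$$\|\lambda^Q\|_\infty\le c+\frac{R'}{\min_lF_l}+\frac{\pi(k+1)R'}{2V'}\Big(X+\sqrt{X/\alpha''}\Big).$$

*Proof* For buses $x,y$ in a component $K$, let $\vartheta$ be the potential of a unit current from $x$ to $y$. By the first fact,
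$$\lambda_x^Q-\lambda_y^Q=-(\mathbf B_K''N_K^\top\vartheta)^\top\phi_K-\vartheta^\top\kappa_K .$$
A unit current carries at most one unit on any branch, and $\operatorname{osc}(\vartheta)=\mathcal R_K(x,y)$. Since $\kappa_K$ sums to zero, the second fact gives
$$|\lambda_x^Q-\lambda_y^Q|\le\frac{R'}{\min_lF_l}+\frac{R'}{2V'}\,\mathcal R_K(x,y).$$
Theorem 1, applied with the weights $XB_l''\ge1$ and then rescaled, gives $\mathcal R_K(x,y)\le\pi(k+1)\big(X+\sqrt{X/\alpha''}\big)$. By the third fact, we may shift $\lambda^Q$ on each component, without losing optimality, until the interval between its minimum and maximum meets $[0,c]$. ∎

Under the scaling of [1], where $R'=O(n)$ and the other data are of constant order, the bound in [1, Lemmas 24 and 25] is $O(n^{5/2})$. The proof above already gives $O(n^2)$ with the trivial estimate $\mathcal R_K\le(n-1)X$. For fixed $k$, Theorem 1 reduces this to $O(n^{3/2})$ on square lattices and $O(n)$ on expanders.

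### 6.2 Random Walks

For a connected unweighted graph, let $\tau(G)$ be the reciprocal of the least nonzero eigenvalue of the normalized Laplacian. This is the relaxation time of the continuous-time simple random walk. Equivalently, it is the least constant for which $\min_c\sum_v\deg_G(v)(g_v-c)^2\le\tau(G)\,\mathcal E_G(g)$ for all $g$.

**Corollary 4** After deletion of at most $k$ edges from a connected unweighted graph $G$, every component $K$ with at least two vertices satisfies
$$\tau(K)\le\tau(G)\Big(1+\pi k(k+1)\big(1+\sqrt{\tau(G)}\big)\Big).$$

*Proof* Degrees are at least one, so we may take $\alpha=1/\tau(G)$ in Lemma 4. Degrees in $K$ do not exceed those in $G$. Extending $g$ as in Lemma 1 therefore gives
$$\min_c\sum_{v\in K}\deg_K(v)(g_v-c)^2\le\tau(G)\big(\mathcal E_K(g)+k\operatorname{osc}(g)^2\big).$$
Now apply Lemma 4. ∎

## 7 Conclusion

For connected unweighted graphs with algebraic connectivity $\alpha\to0$, the least algebraic connectivity that $k\ge1$ edge deletions can leave in a nontrivial component is $(1+o(1))\gamma_k\alpha^{3/2}/\pi$. Although finding the worst connected subgraph of a given network is NP-hard [1], this guarantee needs only one eigenvalue of the intact network. The same analysis gives asymptotically exact bounds on grounded eigenvalues and effective resistances, and it determines the worst-case order of each of the first $k$ nonzero eigenvalues.

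Some questions remain. We have not determined the leading constant for $\nu_j$ when $j\ge2$. Our extremal graphs have large degrees, so better bounds may hold under a degree restriction. We also have not shown that the big-$M$ value in Corollary 3 is tight, and we have not tested its effect on solve times.
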